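# The largest block sparsity guaranteed by the block RIP for perturbed block orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that block orthogonal matching pursuit (BOMP) is run with the matrix $A+E$ on the data $Ax+v$. The block-restricted isometry constant of $A$ of order $K+1$ is at most $\delta$, and $E$ and $v$ have relative sizes at most $\epsilon>0$ and $\eta\ge0$, with $\epsilon+\eta\le1$. Let $K^*$ be the largest $K$ for which *some* signal with exactly $K$ nonzero blocks has its support found in $K$ iterations, for all such $A,E,v$ and all ways of breaking ties. No condition on the signal can carry a guarantee under these hypotheses beyond $K^*$.

For $\delta+\epsilon\le1/100$, we determine $K^*$ by an explicit integral, up to a factor $1+O(\delta+\epsilon)$ and one block. For fixed $0<\delta<1/\sqrt2$, we prove that
$$K^*=\frac{\ln(1/(\epsilon+\eta))}{\ln(1/q(\delta))}+O_\delta(1),$$
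where $q(\delta)$ is the root of an explicit equation. In both cases we construct signals attaining the estimate. Together, the two results give the asymptotics of $K^*$ as $\epsilon+\eta\to0$, uniformly for $0\le\delta\le\delta_0<1/\sqrt2$. Finally, when one block is as long as all the others together, we construct a single pair $(A,E)$ on which BOMP fails for every signal that vanishes on that block and has more than a stated number of nonzero blocks.

**Keywords:** Compressed sensing, block sparsity, perturbed measurement matrix, block-restricted isometry property, block orthogonal matching pursuit, lower bounds

**MSC 2020:** 94A12, 47A55, 41A46

## 1 Introduction

Compressed sensing seeks to reconstruct a sparse vector from few linear measurements. Often neither the measurements nor the matrix that produced them is known exactly. In the completely perturbed model of Herman and Strohmer [6], the decoder receives
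$$\hat y=Ax+v,\qquad \hat A=A+E,\tag{1.1}$$
where the noise $v$ and the matrix error $E$ are unknown.

We consider complex signals divided into blocks $x[1],\dots,x[N]$ of lengths $d_1,\dots,d_N$. The support $\operatorname{supp}(x)$ is the set of indices of nonzero blocks. The BOMP algorithm [4] starts from the residual $r=\hat y$. In each iteration it selects an index $i$ maximizing $\|\hat A[i]^*r\|_2$. It then replaces $r$ by the component of $\hat y$ orthogonal to all the selected blocks of $\hat A$.

The block-restricted isometry constant $\delta_k(A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for all $z$ with at most $k$ nonzero blocks. Let $\|\cdot\|_2^{(k)}$ be the largest spectral norm of a submatrix of $k$ blocks. The standard hypotheses for (1.1) are
$$\delta_{K+1}(A)\le\delta,\qquad \|E\|_2^{(K+1)}\le\epsilon\|A\|_2^{(K+1)},\qquad \|v\|_2\le\eta\|Ax\|_2.\tag{1.2}$$

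Without perturbations, $\delta<1/\sqrt{K+1}$ is the sharp condition for recovering all block $K$-sparse signals in $K$ iterations [12, 13]. With noise, the smallest nonzero block must also be large enough [9, 10, 13]. Davenport and Wakin [2] observed that decay of the coefficients relaxes the isometry condition. Wen, Zhou, Liu, Lai and Tang [13] proved that $\delta<1/\sqrt2$ suffices for rapidly decaying signals of any sparsity, and that this constant is sharp. Ding, Chen and Gu [3] gave sufficient conditions in the model (1.1) for blocks of length one, including conditions for decaying signals, together with an example of failure.

Liu, Zhang, Qiu, Li and Leng [11] proved guarantees of both kinds for perturbed BOMP. Put $\hat\delta=(1+\delta)(1+\epsilon)^2-1$. Their Theorem 3.1 assumes a lower bound on the smallest block and
$$\hat\delta<1/\sqrt{K+1},\tag{1.3}$$
which forces $K<(\delta+2\epsilon)^{-2}$. Their Theorem 3.7, stated for the noiseless perturbed case, places no limit on $K$. It assumes instead that
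$$\hat\delta<\frac1{\sqrt2},\qquad g(x):=\max_{\emptyset\ne R\subset\operatorname{supp}(x)}\frac{\sum_{i\in R}\|x[i]\|_2}{\|x[R]\|_2}<\frac{\sqrt{1-\hat\delta^2}}{\hat\delta}.\tag{1.4}$$

These two conditions on the signal pull in opposite directions. Decay protects the large blocks against interference from the small ones. However, the error $Ex$ is proportional to the large blocks and can hide the small ones. This raises the question of how large $K$ can be in a guarantee based on (1.2) when the condition on the signal may be chosen freely. Our answer has three parts.

First, for small $\delta+\epsilon$, the largest $K$ is given up to a small error by an explicit integral (Theorem 3.1). The magnitude profile attaining it is flat at both ends, with a possibly empty graded part between them.

Second, for fixed $0<\delta<1/\sqrt2$, the largest $K$ is logarithmic in $1/(\epsilon+\eta)$, and we find it up to a bounded additive term (Theorem 3.3). The main step is to show that no irregular profile has a smaller exponential rate of dynamic range than a geometric one.

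Third, with unequal block lengths, a single pair $(A,E)$ imposes a logarithmic limit on all signals that vanish on one long block (Theorem 3.6).

The idea of shaping magnitudes to balance interference comes from successive interference cancellation. Andrews and Meng [1] optimized the powers under imperfect cancellation, and Jin and Rao [8] related orthogonal matching pursuit to that method. Fletcher, Rangan and Goyal [5] obtained exponential profiles and a logarithmic dependence on the signal-to-noise ratio for a sequential variant with Gaussian matrices. These works use random models. In the deterministic setting, Herzet, Drémeau and Soussen [7] constructed a dictionary of coherence $1/K$ that defeats every signal on a given support. We know of no earlier determination of the largest guaranteed sparsity under (1.2).

Section 2 contains the definitions and lemmas, and Section 3 states the main results. Section 4 evaluates the formulas and Section 5 concludes. The proofs are in the appendices.

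## 2 Notations and preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. For a set $R$ of block indices, $A[R]$ and $x[R]$ are the corresponding submatrix and subvector. The vector $x_R$ agrees with $x$ on $R$ and vanishes elsewhere. Throughout,
$$0\le\delta<1,\qquad\epsilon>0,\qquad\eta\ge0,\qquad \gamma:=\delta+\epsilon,\qquad \nu:=\epsilon+\eta\le1.$$

**Definition 2.1.** Let $x$ have exactly $K$ nonzero blocks, where $1\le K<N$. We call $x$ *robust* if the first $K$ indices selected by BOMP form $\operatorname{supp}(x)$ for every $(A,E,v)$ satisfying (1.2) and every way of breaking ties. We denote by $K^*=K^*(\delta,\epsilon,\eta)$ the supremum of the $K$ for which a robust signal exists. If there is none, we put $K^*=0$.

Our estimates of $K^*$ do not depend on the block lengths or on the directions of the blocks. We label the support by $1,\dots,K$ so that the norms $b_i=\|x[i]\|$ satisfy
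$$0<b_1\le\dots\le b_K,$$
and we put $U_k=b_1^2+\dots+b_k^2$ and $U_0=0$.

For a finite list $p=(p_i)$ of nonnegative numbers, define $D(p)\ge0$ by
$$D(p)^2=\min_{t\ge0}\Big\{t^2+\sum_i(p_i-t)_+^2\Big\}.\tag{2.1}$$
Thus $D(p)$ is the size of the smallest change that makes a zero correlation at least as large as all the correlations $p_i$. The minimizer $c(p)$ is the unique solution of
$$c=\sum_i(p_i-c)_+.\tag{2.2}$$
Both $D$ and $c$ are symmetric, homogeneous of degree one, nondecreasing in each entry, and unchanged when zeros are appended. We write $b_R=(b_i)_{i\in R}$ and $D_k=D(b_1,\dots,b_k)$.

The following lemmas are proved in Appendix A.

**Lemma 2.2.**

(a) If $M=\max_ip_i>0$, then $M/2\le c(p)<M$ and $D(p)\le M$. Deleting entries that are at most $M/2$ does not change $D(p)$.

(b) If $k$ entries of $p$ are at least $b$, then $D(p)^2\ge kb^2/(k+1)$. Equality holds when $p$ consists of $k$ copies of $b$.

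(c) The function $D^2$ is continuously differentiable, with $\partial_iD^2=2(p_i-c(p))_+$. It is convex as a function of the squares $p_i^2$.

(d) If $R\subset\{1,\dots,K\}$ and $\sum_{i\in R}b_i^2\ge U_k$ with $k\ge1$, then $D(b_R)\ge D_k$.

Next, define
$$W(b;p)=D(p,b)^2-D(p)^2$$
and, for $0<q<1$,
$$\Omega(q)=(1-q^2)\min_{t\ge0}\Big\{t^2+\sum_{i=0}^\infty(q^i-t)_+^2\Big\}.\tag{2.3}$$

**Lemma 2.3.**

(a) If $p\le p'$ entrywise, then $W(b;p)\ge W(b;p')$. The inequality is strict if $c(p)<\min\{b,c(p')\}$.

(b) If $q^r\le1/2$, then $W(1;(q,\dots,q^r))=\Omega(q)$. The function $\Omega$ is a continuous decreasing bijection from $(0,1)$ onto $(0,1/2)$, and $\Omega(q)/(1-q^2)\to1$ as $q\to1$.

(c) For $0<\delta<1/\sqrt2$, let $q=q(\delta)$ be the solution of $\Omega(q)=\delta^2$, and put $\kappa=\delta^2q^2/4$. If $0\le a\le b$ and $p_i\le aq^i$ for all $i\ge1$, then
$$W(b;p)\ge\delta^2b^2+\kappa(b^2-a^2).$$

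The next two lemmas relate $D$ to the algorithm.

**Lemma 2.4.** Put $\lambda=(1+\delta)(1+\epsilon)$. Suppose that
$$D(b_R)>\delta\|x_R\|+\lambda\big(\epsilon\|x_R\|+\epsilon\|x_T\|+\eta\|x\|\big)\tag{2.4}$$
for every partition $\operatorname{supp}(x)=R\cup T$ with $R\neq\emptyset$. Then $x$ is robust.

For $0\le u\le1$, let
$$\Phi(u)=(\delta+\epsilon)\sqrt u+\epsilon\sqrt{1-u}+\eta.$$

**Lemma 2.5.** If $x$ is robust and $\|x\|=1$, then for $1\le k\le K$,
$$D_k>\delta\sqrt{U_k}\qquad\text{and}\qquad D_k>\mathrm e^{-3\gamma}\,\Phi(U_k).\tag{2.5}$$

The last lemma shows that the first inequality in (2.5) forces an exponential dynamic range.

**Lemma 2.6.** Let $0<\delta<1/\sqrt2$ and $q=q(\delta)$. Let $k_0$ be the least integer with $k_0\ge\delta^{-2}$ and $q^{k_0}\le1/2$. If $D_k^2\ge\delta^2U_k$ for $1\le k\le K$, then
$$\sqrt{U_K}\ge q^{\,k_0-K}\,b_1.$$

## 3 Main theoretical results

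The results of this section are proved in Appendix B. Define
$$H(u)=\max\Big\{\sqrt2\,\nu,\ \max_{0\le t\le u}\Phi(t)\Big\},\qquad J=\int_0^1\frac{du}{H(u)^2}.\tag{3.1}$$

**Theorem 3.1.** Every robust signal of norm one satisfies $b_k\ge \mathrm e^{-5\gamma}H(U_k)$ for all $k$, and
$$K^*\le \mathrm e^{10\gamma}J.\tag{3.2}$$
If $\gamma\le1/100$, then also
$$K^*\ge \mathrm e^{-10\gamma}J-1.\tag{3.3}$$
The bound (3.3) is achieved by the block norms $b_k=\mathrm e^{5\gamma}H(U_{k-1})$, continued for as long as $U_k\le1$.

**Remark 3.2.** For $\eta=0$, put $z=\sqrt{\delta(\delta+2\epsilon)/(2\epsilon^2)}$. Then
$$J=\frac{1+\frac32z^2+z^2\ln(1+z^2)-2\sqrt{1+2z^2}\,(z-\arctan z)}{2\epsilon^2(1+z^2)^2}.\tag{3.4}$$
Consequently, for $\eta=0$ and $\delta+\epsilon\to0$,
$$K^*\sim\frac1{2\epsilon^2}\quad\text{if }\delta/\epsilon\to0,\qquad K^*\sim\frac2{\delta^2}\ln\frac\delta\epsilon\quad\text{if }\delta/\epsilon\to\infty.$$
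The range of $K$ allowed by (1.3) can therefore be enlarged by the asymptotic factor $2$ in the first regime and $2\ln(\delta/\epsilon)$ in the second. No condition on the signal gives more.

**Theorem 3.3.** Let $0<\delta<1/\sqrt2$, and let $q=q(\delta)$ solve $\Omega(q)=\delta^2$. Then
$$\left|K^*-\frac{\ln(1/\nu)}{\ln(1/q)}\right|\le C(\delta),\tag{3.5}$$
where $C(\delta)$ is independent of $\epsilon,\eta$ and bounded on compact subsets of $(0,1/\sqrt2)$. The lower estimate is achieved by the block norms $b_k=q^{-k}-1$. If $\delta\ge1/\sqrt2$, then $K^*=0$.

**Remark 3.4.** The threshold $1/\sqrt2$ is due to [13]. The new assertion is (3.5), which has two consequences for (1.4).

First, rapidly decaying signals of every sparsity satisfy (1.4) when $\hat\delta<1/\sqrt2$, whereas $K^*$ is finite. Hence [11, Theorem 3.7] cannot hold for the noiseless data $\hat y=Ax$ of (1.1). Its proof takes $\hat y=\hat Ax$, in which case the decoder knows the true matrix. Theorem 3.3 gives the largest sparsity that any replacement for the data (1.1) can cover.

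Second, the condition on $g$ asks for too much decay. Geometric profiles of ratio $r<1$ and unbounded length satisfy $g^2<\delta^{-2}-1$ only if $(1+r)/(1-r)\le\delta^{-2}-1$, that is, only if $r\le1-2\delta^2$. This is also the limiting ratio in [13, Theorem 3]. By Lemmas 2.2 and 2.3,
$$q(\delta)=\sqrt{1-2\delta^2}\quad\text{for }\tfrac38\le\delta^2<\tfrac12,\qquad \ln\frac1{q(\delta)}\sim\frac{\delta^2}2\quad\text{as }\delta\to0.$$
The optimal decay exponent is thus smaller by a factor $2$ in the first range, and by a factor tending to $4$ as $\delta\to0$.

The two theorems combine into one asymptotic formula.

**Corollary 3.5.** Put $\chi(\delta)=\delta^2/(2\ln(1/q(\delta)))$ and $\chi(0)=1$. For each $\delta_0<1/\sqrt2$,
$$K^*=(1+o(1))\,\chi(\delta)\,J\qquad\text{as }\epsilon+\eta\to0,$$
uniformly for $0\le\delta\le\delta_0$.

In Definition 2.1, the matrices that cause a failure may depend on the signal. Unequal block lengths allow us to remove this dependence.

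**Theorem 3.6.** Let $\delta>0$ and $d_N=d_1+\dots+d_{N-1}$, and put $a=\epsilon+\delta/\sqrt{1+\delta}$. There are matrices $A,E$ with $\delta_k(A)\le\delta$ and $\|E\|_2^{(k)}\le\epsilon\|A\|_2^{(k)}$ for all $k$ that have the following property. If $x[N]=0$ and $x$ has exactly
$$K>\frac{2\ln(a/\epsilon)}{a^2-\epsilon^2}\tag{3.6}$$
nonzero blocks, then BOMP with $v=0$ does not find $\operatorname{supp}(x)$ in $K$ iterations, however ties are broken.

**Remark 3.7.** As $\delta\to0$ and $\epsilon/\delta\to0$, the right side of (3.6) is asymptotic to $K^*(\delta,\epsilon,0)$. In this regime, one pair $(A,E)$ already imposes the asymptotically sharp limit on all signals that vanish on the last block.

All our counterexamples use square matrices. For $\delta>0$, they can be made wide by taking a direct sum with an unperturbed wide matrix whose constant of order $K+1$ is at most $\delta$. The added blocks have zero correlation with every residual.

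**Remark 3.8.** The logarithmic limit is caused by the $K$-step algorithm. Our square counterexamples satisfy the matrix bounds in (1.2) at every order, so assuming these bounds at order $2K$ does not help BOMP. Under that assumption, however, a minimizer $x'$ of $\|\hat y-\hat Ax'\|$ over block $K$-sparse vectors satisfies
$$\big(\sqrt{1-\delta}-\epsilon\sqrt{1+\delta}\big)\|x'-x\|\le\|\hat A(x'-x)\|\le2\|v-Ex\|\le2\sqrt{1+\delta}\,\nu\|x\|.$$
For fixed $\delta$ and small $\nu$, this decoder finds the support of signals with equal block norms for $K$ up to a constant multiple of $\nu^{-2}$.

## 4 Numerical illustration

The values below are evaluations of our formulas, not simulations. Table 1 compares $J$ with the bound $(\delta+2\epsilon)^{-2}$ imposed by (1.3). Its last row is the limiting factor of improvement as $\delta+\epsilon\to0$.

| $\delta/\epsilon$ | $0$ | $1$ | $10$ | $100$ | $1000$ |
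|---|---|---|---|---|---|
| $\epsilon^2J$ | $0.500$ | $0.262$ | $2.67\cdot10^{-2}$ | $7.13\cdot10^{-4}$ | $1.18\cdot10^{-5}$ |
| $(\delta+2\epsilon)^2J$ | $2.00$ | $2.35$ | $3.85$ | $7.41$ | $11.8$ |

**Table 1:** Values of (3.4).

Table 2 concerns fixed $\delta$. Its third row is the long-run number of blocks gained each time $\epsilon+\eta$ is divided by ten. The last row is the corresponding number for the decay ratio $1-2\delta^2$ of Remark 3.4.

| $\delta$ | $0.685$ | $0.612$ | $0.487$ | $0.347$ |
|---|---|---|---|---|
| $q(\delta)$ | $0.25$ | $0.50$ | $0.75$ | $0.90$ |
| $\ln10/\ln(1/q)$ | $1.66$ | $3.32$ | $8.00$ | $21.9$ |
| $\ln10/\ln(1/(1-2\delta^2))$ | $0.83$ | $1.66$ | $3.58$ | $8.38$ |

**Table 2:** Growth rates in Theorem 3.3. The values of $q$ are exact and the other entries are rounded.

## 5 Conclusion

We have determined asymptotically how many blocks $K$-step BOMP can be guaranteed to find under (1.2) when the signal is chosen as favourably as possible. The answer exceeds the range allowed by (1.3), but for fixed $0<\delta<1/\sqrt2$ it is only logarithmic in the inverse perturbation level. These are worst-case statements about the class (1.2). They do not limit the performance of BOMP with random perturbations or with additional iterations.

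## A Appendix

**Proof of Lemma 2.2.** (a) Equation (2.2) gives $c\ge M-c$, and it excludes $c\ge M$. Taking $t=M$ in (2.1) gives $D\le M$. Entries that are at most $c$ contribute neither to (2.2) nor to the minimum in (2.1).

(b) For $k$ copies of $b$, we have $c=kb/(k+1)$ and $D^2=kb^2/(k+1)$. The general case follows by monotonicity.

(c) The number $D(p)$ is the distance from $(0,p)$ to the closed convex cone $\{w:|w_i|\le w_0\text{ for all }i\}$. The nearest point is $(c,(\min\{p_i,c\})_i)$. The squared distance to a closed convex set is continuously differentiable, and its gradient is twice the difference between the point and its projection. This gives the derivative.

For convexity, note that
$$(\sqrt\sigma-\sqrt\tau)_+^2=\min_{0\le s\le\tau}\big(\sigma+s-2\sqrt{\sigma s}\big).$$
The geometric mean is concave and partial minimization preserves convexity, so this function is jointly convex in $(\sigma,\tau)$. Now put $\sigma_i=p_i^2$ and $\tau=t^2$ in (2.1), and minimize over $\tau$.

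(d) Fix $t\ge0$ and let $I=\{1,\dots,k\}$. The function $h(b)=(1-t/b)_+^2$ is nondecreasing. Hence
$$\sum_{i\in R\setminus I}b_i^2h(b_i)\ge h(b_k)\sum_{i\in R\setminus I}b_i^2\ge h(b_k)\sum_{i\in I\setminus R}b_i^2\ge\sum_{i\in I\setminus R}b_i^2h(b_i).$$
Thus $\sum_{i\in R}(b_i-t)_+^2\ge\sum_{i\in I}(b_i-t)_+^2$ for every $t$. ∎

**Proof of Lemma 2.3.** By Lemma 2.2(c),
$$W(b;p)=2\int_0^b\varphi_p(s)\,ds,\qquad \varphi_p(s)=(s-c(p,s))_+.\tag{A.1}$$
If $s\le c(p)$, then $c(p)$ also solves (2.2) for $(p,s)$. If $s\le c(p,s)$, then $c(p,s)$ also solves (2.2) for $p$. If $s>c(p)$, then $c(p)$ does not solve (2.2) for $(p,s)$. Therefore
$$\varphi_p(s)>0\iff s>c(p)\iff c(p,s)>c(p).\tag{A.2}$$

(a) Monotonicity of $c$ gives $\varphi_p\ge\varphi_{p'}$. By (A.2), we have $\varphi_p(s)>0=\varphi_{p'}(s)$ for $c(p)<s<c(p')$. Both claims follow from (A.1).

(b) By Lemma 2.2(a), the minimum in (2.3) equals both $D(1,q,\dots,q^r)^2$ and $D(1,q,\dots,q^{r-1})^2$. Homogeneity gives the stated identity, and continuity of $\Omega$ follows.

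Let $q<q'$, and choose $r$ with $(q')^r\le1/2$. The lists $p=(q^i)_{i=1}^r$ and $p'=((q')^i)_{i=1}^r$ satisfy $p'\ge(q'/q)p$. Hence $c(p)<\min\{1,c(p')\}$, and (a) gives $\Omega(q)>\Omega(q')$.

By Lemma 2.2(a) and (b), the minimum in (2.3) is $1/2$ when $q\le1/2$. For every $q$ and $k$, it lies between $q^{2(k-1)}k/(k+1)$ and $1$, so it tends to $1$ as $q\to1$. This proves the remaining claims.

(c) The case $a=0$ follows by letting $a\downarrow0$. For $a>0$, homogeneity and (a) allow us to assume that $a=1$ and $p=(q,\dots,q^r)$ with $q^r\le1/2$.

The quotient $\varphi_p(s)/s=(1-c(p/s,1))_+$ is nondecreasing in $s$. Also, $\varphi_p$ vanishes on $[0,q/2]$, because $c(p)\ge q/2$. Thus
$$\delta^2=2\int_{q/2}^1\varphi_p(s)\,ds\le\varphi_p(1)(1-q^2/4),$$
which gives $\varphi_p(1)\ge\delta^2+\kappa$. Consequently,
$$W(b;p)\ge\delta^2+\varphi_p(1)(b^2-1)\ge\delta^2b^2+\kappa(b^2-1).\qquad∎$$

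**Proof of Lemma 2.4.** We adapt the projected isometry argument of [2]. Suppose that the selected set $T$ is a proper subset of the support, and let $R$ be the rest of the support. Fix $j\notin\operatorname{supp}(x)$ and put $R'=R\cup\{j\}$. Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $\hat A[T]$. Since $P\hat Ax_T=0$, the residual is
$$r=P(Ax_R-Ex_T+v).$$

Put $\mu=\epsilon\sqrt{1+\delta}$, so that $\|E\|_2^{(K+1)}\le\mu$. We claim that the spectrum of $G=A[R']^*PA[R']$ lies in $[1-\delta-\mu^2,\,1+\delta]$. Only the lower bound needs proof, and only when it is positive. For $h$ supported on $R'$ and $z$ supported on $T$, the Cauchy–Schwarz inequality gives
$$\|Ah+\hat Az\|\ge\sqrt{1-\delta}\sqrt{\|h\|^2+\|z\|^2}-\mu\|z\|\ge\sqrt{1-\delta-\mu^2}\,\|h\|.$$
Minimizing over $z$ proves the claim.

The correlation vector $w=\hat A^*r$ satisfies
$$w[R']-x[R']=(G-I)x[R']+E[R']^*PAx_R+\hat A[R']^*P(v-Ex_T).$$
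The three terms have norms at most
$$(\delta+\mu^2)\|x_R\|,\qquad \epsilon(1+\delta)\|x_R\|,\qquad \lambda(\eta\|x\|+\epsilon\|x_T\|).$$
Since $\mu^2+\epsilon(1+\delta)=\lambda\epsilon$, these bounds add up to the right side of (2.4).

Suppose that $t=\|w[j]\|\ge\max_{i\in R}\|w[i]\|$. Then
$$\|w[R']-x[R']\|^2\ge t^2+\sum_{i\in R}(b_i-t)_+^2\ge D(b_R)^2,$$
contrary to (2.4). Since $j$ was arbitrary and $w[T]=0$, every maximizing index lies in $R$. The lemma follows by induction. ∎

**Proof of Lemma 2.5.** Label one zero block by $0$, and choose a unit vector $e_0$ in it. For $1\le i\le K$, put $e_i=x_{\{i\}}/b_i$. We construct real matrices $A,E$ in the orthonormal system $e_0,\dots,e_K$, and set $A=I$ and $E=0$ on its orthogonal complement. The other directions in each block then play no part in the iterations. It is therefore enough to work in $\mathbb R^{K+1}$ with blocks of length one.

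Fix $k$. Put $R=\{1,\dots,k\}$, $T=\{k+1,\dots,K\}$, $D=D_k$, $U=U_k$ and $c=c(b_R)$. Define
$$p=ce_0+\sum_{i\in R}\min\{b_i,c\}e_i,\qquad f=\frac1D\Big(ce_0-\sum_{i\in R}(b_i-c)_+e_i\Big).$$
Let $L=\|p\|$ and $\omega=p/L$. By (2.1) and (2.2), the vectors $\omega,f$ are orthonormal, and
$$x_R=L\omega-Df,\qquad 0\le p_i\le p_0,\qquad 0\le-f_i\le f_0\quad(i\in R).\tag{A.3}$$
Moreover $L^2\ge2c^2$ because $b_k>c$, and $D^2\le2c^2$ by (2.2). Hence $L\ge D$.

*The first inequality.* Suppose that $\theta:=D/\sqrt U\le\delta$. Let $Q$ be the hyperplane reflection that exchanges the unit vectors $x_R/\sqrt U$ and $f$. Take
$$A=(I+\theta Q)^{1/2},\qquad E=0,\qquad v=0.$$
Then (1.2) holds. Since $Q$ fixes $e_i$ for $i\in T$, the columns indexed by $T$ are orthogonal to those indexed by $R\cup\{0\}$.

As long as only indices of $T$ have been selected, the correlations on $R\cup\{0\}$ are therefore $x_R+\theta Qx_R=p$. By (A.3), ties can be broken so that $0$ is selected before any index of $R$. This happens within $|T|+1\le K$ iterations, so $x$ is not robust.

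*The second inequality.* Put
$$\delta'=\frac\delta{\sqrt{1+\delta}},\qquad\eta'=\frac\eta{\sqrt{1+\delta}},\qquad a=\delta'+\epsilon,\qquad L'=L-\delta'D\in(0,L].$$
We show that $x$ is not robust if
$$D\le aL'+\epsilon\|x_T\|+\eta'.\tag{A.4}$$
Under (A.4), we can choose $\epsilon_0\in[0,\epsilon]$ and $\eta_0\in[0,\eta']$ with
$$0\le D-\eta_0-\epsilon_0\|x_T\|\le aL'.\tag{A.5}$$
Let $\zeta=x_T/\|x_T\|$, or $\zeta=0$ if $T=\emptyset$. Take
$$A=I+\delta'\omega f^{\top},\qquad E=\epsilon\,\omega f^{\top}-\epsilon_0f\zeta^{\top},\qquad v=\eta_0f.$$

The singular values of $A$ belong to $\{1,(1+\delta)^{\pm1/2}\}$. Hence all its isometry constants are at most $\delta$, and $\|v\|\le\eta\|Ax\|$. The orthogonality of $\omega,f,\zeta$ gives $\|E\|=\epsilon$. Since $\det A=1$, some column of $A$ has norm at least one. Thus (1.2) holds, at every order.

Suppose that the selected set is $S\subset T$. The selected columns of $\hat A$ are $e_i-\epsilon_0\zeta_if$ for $i\in S$. Within the span of $f$ and these $e_i$, they span the orthogonal complement of $f+\epsilon_0\zeta_S$. Since $\hat y=x_T+L'\omega-(D-\eta_0)f$, the residual is
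$$r=x_{T\setminus S}+L'\omega-\rho(f+\epsilon_0\zeta_S),\qquad \rho=\frac{D-\eta_0-\epsilon_0\langle\zeta_S,x\rangle}{1+\epsilon_0^2\|\zeta_S\|^2}.$$
By (A.5), we have $0\le\rho\le D$, and $\rho\le aL'$ when $S=T$. From $\hat A^\top=I+af\omega^\top-\epsilon_0\zeta f^\top$ we obtain
$$w:=\hat A^\top r=x_{T\setminus S}+\epsilon_0\rho\,\zeta_{T\setminus S}+L'\omega+(aL'-\rho)f.$$

There are two cases.

- If $\rho\le aL'$, then (A.3) gives $w_0>0$ and $|w_i|\le w_0$ for all $i\in R$.
- If $\rho>aL'$, then $S\ne T$ and $-D\le aL'-\rho<0$. For $i\in R$ and $j\in T\setminus S$, (A.3) gives $0\le w_i\le p_i-Df_i=b_i\le b_j\le w_j$.

In both cases, some maximizing index lies in $(T\setminus S)\cup\{0\}$. BOMP can therefore select $0$ within $|T|+1\le K$ iterations.

A robust signal must thus violate (A.4). Since $\sqrt U\le L+D$, we have $L'\ge\sqrt U-2D$. It follows that
$$(1+2a)D>a\sqrt U+\epsilon\sqrt{1-U}+\eta'\ge\frac{\Phi(U)}{\sqrt{1+\delta}}.$$
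Finally, $(1+2a)\sqrt{1+\delta}\le\mathrm e^{3\gamma}$. ∎

**Proof of Lemma 2.6.** For $\sigma\in(0,\infty)^K$, put $s_0=0$ and
$$s_k(\sigma)=D(\sqrt{\sigma_1},\dots,\sqrt{\sigma_k})^2-\delta^2(\sigma_1+\dots+\sigma_k).$$
By Lemma 2.2(c), $s_k$ is convex and continuously differentiable. It is also homogeneous of degree one and symmetric in $\sigma_1,\dots,\sigma_k$. The closed set
$$\mathcal F=\{\sigma:\ 1\le\sigma_1\le\dots\le\sigma_K,\ s_k(\sigma)\ge0\text{ for all }k\}$$
contains $(b_i^2/b_1^2)_i$. The minimizers of $\sum_i\sigma_i$ on $\mathcal F$ form a nonempty compact set. Among them, choose $\sigma$ maximizing $\sum_i\sigma_i^2$, and put $\beta_k=\sqrt{\sigma_k}$. Since $U_K/b_1^2\ge\sum_i\sigma_i\ge\beta_K^2$, it suffices to prove
$$\beta_k\ge q^{\,k_0-k}\qquad(1\le k\le K).\tag{A.6}$$

By homogeneity and minimality, $\sigma_1=1$. Let $\ell$ be the number of entries equal to $1$. Then $s_\ell(\sigma)=\ell/(\ell+1)-\delta^2\ell\ge0$, so $\ell+1\le k_0$.

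*Step 1: if $\sigma_k=\sigma_{k+1}$, then $s_k(\sigma)>0$.* Let $p=(\beta_1,\dots,\beta_{k-1},0)$ and $p'=(\beta_1,\dots,\beta_k)$. We have $c(p)<\beta_k$, and hence $c(p)<c(p')$ by (A.2). Lemma 2.3(a) gives $W(\beta_k;p')<W(\beta_k;p)$. This says that $s_{k+1}-s_k<s_k-s_{k-1}$ at $\sigma$. Therefore $2s_k>s_{k-1}+s_{k+1}\ge0$.

*Step 2: $s_k(\sigma)=0$ for every $k>\ell$.* Suppose not. Then fewer than $K-\ell$ indices $k>\ell$ have $s_k(\sigma)=0$. Hence there is a nonzero $h$, supported on $\{\ell+1,\dots,K\}$, that is orthogonal to $\nabla s_k(\sigma)$ for all those indices. It is also orthogonal to $\nabla s_k(\sigma)$ for $k\le\ell$.

For small $\tau>0$, let $\sigma^\pm$ be the nondecreasing rearrangements of $\sigma\pm\tau h$. Their entries are at least $1$. We check the other constraints.

- If $s_k(\sigma)>0$, then $s_k(\sigma^\pm)>0$ by continuity.
- If $s_k(\sigma)=0$, then Step 1 gives $k=K$ or $\sigma_k<\sigma_{k+1}$. The rearrangement therefore permutes the first $k$ entries among themselves. By symmetry and convexity,
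$$s_k(\sigma^\pm)=s_k(\sigma\pm\tau h)\ge\pm\tau\langle\nabla s_k(\sigma),h\rangle=0.$$

Thus $\sigma^\pm\in\mathcal F$. Their sums average to $\sum_i\sigma_i$, so both are minimizers. Their sums of squares average to $\sum_i\sigma_i^2+\tau^2\|h\|^2$, which contradicts the choice of $\sigma$.

*Step 3: comparison with a geometric sequence.* For $k\le k_0$, (A.6) follows from $\beta_k\ge1$. Suppose that $k>k_0$ is the first index at which it fails. Put
$$\theta=\frac{q^{k_0-k}}{\beta_k}>1,\qquad p=(q,\dots,q^{k-1}),\qquad p'=\frac{(\beta_{k-1},\dots,\beta_1)}{\beta_k}.$$
Then $p'\ge\theta p$, so $c(p)<\min\{1,c(p')\}$. Since $k-1>\ell$, Step 2 gives $s_k(\sigma)=s_{k-1}(\sigma)=0$, and hence $W(1;p')=\delta^2$. But Lemma 2.3(a) and (b) give $W(1;p')<W(1;p)=\delta^2$. This contradiction proves (A.6). ∎

## B Appendix

**Proof of Theorem 3.1.** *The upper bound.* Let $x$ be robust with $\|x\|=1$, and fix $k$. For $j\le k$ and $u\in[U_{j-1},U_j]$, we have $\sqrt{1-u}\le\sqrt{1-U_j}+b_j$. Lemma 2.5 therefore gives
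$$\Phi(u)\le\Phi(U_j)+\epsilon b_j\le\mathrm e^{3\gamma}D_j+\gamma b_j\le(\mathrm e^{3\gamma}+\gamma)b_k.$$
Taking $j=1$ and $u=0$, and using $D_1=b_1/\sqrt2$, we also get
$$\sqrt2\,\nu=\sqrt2\,\Phi(0)\le(\mathrm e^{3\gamma}+2\gamma)b_1.$$
Hence $H(U_k)\le\mathrm e^{5\gamma}b_k$. Since $H$ is nondecreasing,
$$\int_{U_{k-1}}^{U_k}\frac{du}{H(u)^2}\ge\frac{b_k^2}{H(U_k)^2}\ge\mathrm e^{-10\gamma}.$$
Summing over $k$ proves (3.2).

*The construction.* Let $\gamma\le1/100$. We first show that $H^2$ has Lipschitz constant at most $4\gamma^2$. The function $\Phi$ is concave. Thus the continuous function $H$ varies only on the interval where $\Phi$ is increasing and exceeds $\sqrt2\,\nu$. On that interval, $H=\Phi$ and $\gamma\sqrt u\ge\Phi-\nu\ge\Phi/4$. Therefore
$$0\le(H^2)'=2\Phi\Phi'\le\frac{\gamma\Phi}{\sqrt u}\le4\gamma^2.$$

Define $b_k=\mathrm e^{5\gamma}H(U_{k-1})$ as long as $U_{k-1}\le1$. This sequence is positive and nondecreasing. Let $K$ be the index with $U_K\le1<U_{K+1}$. Each set $[U_{k-1},U_k]\cap[0,1]$ contributes at most $\mathrm e^{10\gamma}$ to $J$, so $K+1\ge\mathrm e^{-10\gamma}J$. It remains to show, when $K\ge1$, that a signal with block norms $b_1,\dots,b_K$ is robust.

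Put $\rho=1+5\gamma^2$. Since $4\mathrm e^{10\gamma}\le5$, the Lipschitz bound gives
$$\mathrm e^{10\gamma}H(u)^2\le\rho\,b_{k+1}^2\qquad\text{for }0\le k\le K,\ u\in[U_k,U_{k+1}]\cap[0,1].\tag{B.1}$$
In particular, $b_{k+1}^2\le\rho\,b_k^2$ for $1\le k\le K$.

Let $R$ be a nonempty subset of the support, and put $u=\|x_R\|^2$. Choose $1\le k\le K$ with $U_k\le u<U_{k+1}$. As $\|x\|\le1$, the right side of (2.4) is at most $\mathrm e^\gamma\Phi(u)$. By Lemmas 2.2(d) and 2.4, it suffices to prove
$$D_k>\mathrm e^\gamma\Phi(u).\tag{B.2}$$
Let $\ell=\lceil1/\gamma\rceil$. Then $\ell/(\ell+1)\ge\mathrm e^{-\gamma}$ and $\rho^{\ell+1}\le\mathrm e^{6\gamma}$.

If $k\ge\ell$, then Lemma 2.2(b) and (B.1) give
$$D_k^2\ge\mathrm e^{-\gamma}b_{k-\ell+1}^2\ge\mathrm e^{-\gamma}\rho^{-\ell-1}\mathrm e^{10\gamma}H(u)^2\ge\mathrm e^{3\gamma}\Phi(u)^2,$$
which implies (B.2).

If $k<\ell$, then $k<1/\gamma$. Since $b_1=\sqrt2\,\mathrm e^{5\gamma}\nu$, we have $u\le(k+1)\rho^kb_1^2\le4(k+1)\nu^2$. Consequently,
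$$\Phi(u)\le\nu\big(1+2\gamma\sqrt{k+1}\big),\qquad D_k\ge\mathrm e^{5\gamma}\nu\sqrt{\frac{2k}{k+1}}.$$
For $k\le3$, (B.2) follows from $1+4\gamma<\mathrm e^{4\gamma}$. For $k\ge4$, it follows from
$$1+2\gamma\sqrt{k+1}\le1+2\sqrt{\gamma+\gamma^2}<\frac54<\sqrt{\frac85}.\qquad∎$$

**Proof of formula (3.4).** Let $\eta=0$ and $M=\sqrt{\gamma^2+\epsilon^2}$. Define $\phi,\psi\in(0,\pi/2]$ by $\sin\phi=\epsilon/M$ and $\sin\psi=\sqrt2\sin\phi$. Substitute $u=\sin^2(t-\phi)$ with $\phi\le t\le\phi+\pi/2$, so that $\Phi=M\sin t$.

Then $H=M\sin\psi$ for $t\le\psi$, $H=M\sin t$ for $\psi\le t\le\pi/2$, and $H=M$ for $t\ge\pi/2$. Hence
$$\begin{aligned}M^2J&=\frac{\sin^2(\psi-\phi)}{\sin^2\psi}+\int_\psi^{\pi/2}\frac{\sin2(t-\phi)}{\sin^2t}\,dt+\sin^2\phi\\&=1+\cos2\phi\,\Big(\frac12-\ln\sin^2\psi\Big)-2\sin2\phi\,\Big(\cot\psi-\frac\pi2+\psi\Big).\end{aligned}$$
It remains to insert
$$\cot\psi=z,\qquad M^2=2\epsilon^2(1+z^2),\qquad\cos2\phi=\frac{z^2}{1+z^2},\qquad\sin2\phi=\frac{\sqrt{1+2z^2}}{1+z^2}.\qquad∎$$

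**Proof of Theorem 3.3.** Since $D_1=b_1/\sqrt2$, the first inequality in (2.5) excludes robust signals when $\delta\ge1/\sqrt2$. From now on let $0<\delta<1/\sqrt2$.

*The upper bound.* Let $x$ be robust with $\|x\|=1$. As $\gamma\le2$, Theorem 3.1 gives $b_1\ge\mathrm e^{-10}\nu$. Lemmas 2.5 and 2.6 give $1\ge q^{k_0-K}b_1$. Therefore
$$K\le k_0+\frac{10+\ln(1/\nu)}{\ln(1/q)}.\tag{B.3}$$

*The construction.* Let $b_k=q^{-k}-1$, so that $b_k=b_{k-1}/q+b_1$. Let $R$ be a nonempty subset of the support, with block norms $\beta_1<\dots<\beta_r$. With $\beta_0=0$, we have $\beta_j\ge\beta_{j-1}/q+b_1$ for $1\le j\le r$.

Lemma 2.3(c) therefore applies with $b=\beta_j$, $a=\beta_j-b_1$ and $p=(\beta_{j-1},\dots,\beta_1)$. It gives $W(\beta_j;p)\ge\delta^2\beta_j^2+\kappa b_1\beta_j$. Summing over $j$, we obtain
$$D(b_R)^2\ge\delta^2\|x_R\|^2+\kappa b_1\|x_R\|.$$
Since $D(b_R)+\delta\|x_R\|\le2\|x_R\|$, it follows that
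$$D(b_R)\ge\delta\|x_R\|+\frac{\kappa b_1}2.$$
On the other hand,
$$\lambda\big(\epsilon\|x_R\|+\epsilon\|x_T\|+\eta\|x\|\big)<8\nu\|x\|\le\frac{8\nu q^{-K}}{\sqrt{1-q^2}}.$$
By Lemma 2.4, the signal is robust whenever
$$16\,\nu q^{-K}\le\kappa\,(q^{-1}-1)\sqrt{1-q^2}.\tag{B.4}$$
Estimates (B.3) and (B.4) prove (3.5). Since $q(\delta)$ is continuous, the resulting constant is bounded on compact subsets of $(0,1/\sqrt2)$. ∎

**Proof of Corollary 3.5.** From the definition of $H$,
$$\max\{\nu,\delta\sqrt u\}\le H(u)\le\delta\sqrt u+2\nu.\tag{B.5}$$
Fix $0<\tau\le1/200$. If $\delta\le\tau$ and $\nu\le\tau$, then $J\ge1/(9\tau^2)$, and Theorem 3.1 gives $K^*/J=1+O(\tau)$. Moreover, $\chi(\delta)\to1$ as $\delta\to0$, by Lemma 2.3(b).

If $\tau\le\delta\le\delta_0$, integrating the bounds from (B.5) gives $J=2\delta^{-2}\ln(1/\nu)+O_\tau(1)$. By Theorem 3.3, $K^*/(\chi(\delta)J)\to1$ uniformly on this range as $\nu\to0$. Letting first $\nu\to0$ and then $\tau\to0$ completes the proof. ∎

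**Proof of Theorem 3.6.** Let $I$ be the identity of order $d_N$, and put $\delta'=\delta/\sqrt{1+\delta}$. Take
$$A=\begin{pmatrix}I&\delta'I\\0&I\end{pmatrix},\qquad E=\epsilon\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \hat A=\begin{pmatrix}I&aI\\-\epsilon I&I\end{pmatrix}.$$
The left half of the columns forms the first $N-1$ blocks, and the right half forms block $N$. The singular values of $A$ are $(1+\delta)^{\pm1/2}$, its first column has norm one, and $\|E\|=\epsilon$. This gives the required matrix bounds.

Let $x=(\xi,0)$ with $\|\xi\|=1$, so that $\hat y=(\xi,0)$. Suppose that $T\subset\operatorname{supp}(x)$ has been selected, and let $R$ be the rest of the support. The residual is
$$r=(\xi_R,0)+\frac\epsilon{1+\epsilon^2}\,(\epsilon\,\xi_T,\ \xi_T).$$
For $i\in R$ we have $\|\hat A[i]^*r\|=b_i$, while
$$\hat A[N]^*r=a\,\xi_R+\frac{\epsilon(1+a\epsilon)}{1+\epsilon^2}\,\xi_T.$$
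The last coefficient is at least $\epsilon$, because $a\ge\epsilon$.

A successful run must therefore select the support in order of nonincreasing norm. When $k$ blocks remain, it must also satisfy
$$b_k^2\ge a^2U_k+\epsilon^2(1-U_k)=\epsilon^2+(a^2-\epsilon^2)U_k.$$
It follows that
$$K\le\sum_{k=1}^K\int_{U_{k-1}}^{U_k}\frac{du}{\epsilon^2+(a^2-\epsilon^2)u}=\frac{2\ln(a/\epsilon)}{a^2-\epsilon^2},$$
contrary to (3.6). ∎
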